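\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Cov}{\operatorname{Cov}}
\def\rmd{\mathrm{d}}
\def\rme{\mathrm{e}}
\def\rmi{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Minimax estimation of the mark density of an exponential shot-noise from unordered observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output of a gamma ray detector subject to pileup is modeled by an exponential shot-noise with intensity $\lambda$ and decay rate $\alpha$. We suppose that its $n=MB$ samples are stored as $M$ successive histograms of $B$ values, so that the time order within each frame is lost. For all $M$ and $B$, we show that the minimax quadratic risk for a mark density of Sobolev smoothness $s$ is of order
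$\min\{n^{-2s/(2s+3+2\lambda/\alpha)},\,M^{-2s/(2s+3)}\}$.
The first rate is attained from the mean of the histograms. The second one, whose exponent is unaffected by pileup, is attained from their fluctuations. The lower bound follows from an inequality for the Fisher information in the histogram of a Markov chain. We also find the optimal exponent in uniform norm for estimators that ignore the order altogether.
\end{abstract}

\section{Introduction}

A semiconductor detector responds to each incoming gamma photon with a pulse of current whose height measures the deposited energy. At high count rates the pulses pile up, and the energy distribution has to be inferred from samples of their sum. Ilhe, Moulines, Roueff and Souloumiac \cite{IMRS} describe this sum by the stationary process
\begin{equation}\label{eq:X}
X_t=\sum_{k:\,T_k\le t}Y_k\,\rme^{-\alpha(t-T_k)}\;,
\end{equation}
under the following assumption.
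\begin{enumerate}[label=(SN-\arabic*),leftmargin=*]
\item\label{SN1} The times $T_k$ form a Poisson process on $\R$ with intensity $\lambda$. The marks $Y_k$ are i.i.d.\ with density $\theta$ and independent of the times.
\end{enumerate}
We take $\lambda,\alpha>0$ as known and write $\gamma=\lambda/\alpha$ and $\rho=\rme^{-\alpha}$. The ratio $\gamma$ measures the amount of pileup.

The estimator of $\theta$ in \cite{IMRS} is built on the empirical characteristic function of $X_1,\dots,X_n$. It can handle millions of samples per second because it is computed from their histogram: the order of the observations is never used. Its rate of convergence deteriorates as $\gamma$ grows. For i.i.d.\ data, such as the L\'evy increments in \cite{NR}, the order carries no information. Here the sample is a Markov chain, and we ask what it costs to keep only a histogram, and how often the histogram should be read out and reset in order to reduce this cost.

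To make the question precise, let $n=MB$ and cut the sample into $M$ frames of length $B$. We observe
\begin{equation}\label{eq:H}
\cH_l=\sum_{i=(l-1)B+1}^{lB}\delta_{X_i}\;,\qquad l=1,\dots,M\;,
\end{equation}
and call these measures histograms, although the values are not binned. For $B=1$ the whole trajectory is known. For $M=1$ the available estimators are exactly the symmetric functions of the sample. This class contains the estimator of \cite{IMRS} and the related estimators of \cite{JMV,Kur,BPW} for Ornstein--Uhlenbeck and moving average processes. We know of no lower bound that accounts for the loss of order at a fixed sampling step. The difficulty is that the likelihood of a histogram is a sum over all its possible orderings.

The closest results concern broken samples, where the two coordinates of i.i.d.\ pairs are observed as separate unordered sets \cite{DG}. Bai and Hsing \cite{BH} and Jiao, Wu and Xu \cite{JWX} characterize when the dependence can be detected from one such sample. With many independent batches the joint law can be recovered \cite{Beier}, and parametric error bounds uniform in the batch size are given in \cite{BSS}. We borrow from this literature the idea that dependence remains visible in the fluctuations of histograms; see in particular \cite{JWX}. In our problem the inputs and outputs of the transitions lie in the same unordered set, and all lags contribute to its fluctuations. For Markov chains on a discrete alphabet, Smiga et al.\ \cite{Smiga} compute the leading term of the Fisher information of a histogram under a Gaussian approximation. We need a nonasymptotic bound on a continuous state space which also controls the next term, since that term determines one of our two rates.

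In this article we obtain the minimax quadratic risk, up to constants, for every $M$ and $B$. There are two regimes. If $B\ge n^{2\gamma/(2s+3+2\gamma)}$, where $s$ is the smoothness of $\theta$, the frames may be pooled, and the estimator of \cite{IMRS} is rate optimal once suitably tuned. For shorter frames an estimator based on the covariance of the histograms is optimal, and each histogram is worth a constant number of ordered observations, whatever its length.

Section~\ref{sec:main} gives the inversion formulas and the main theorems. Section~\ref{sec:constr} constructs the covariance estimator. Section~\ref{sec:info} states the information bounds behind the lower bounds. Proofs are in Section~\ref{sec:proofs}, and auxiliary lemmas are in the appendix.

\section{Main results}\label{sec:main}

\subsection{Inversion formulas}

The samples satisfy $X_i=\rho X_{i-1}+W_i$. The innovations $W_i$ are i.i.d.\ compound Poisson variables with rate $\lambda$ and jump density
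\begin{equation}\label{eq:check}
\check\theta(v)=\int_0^1\rme^{\alpha r}\theta(v\rme^{\alpha r})\,\rmd r\;.
\end{equation}
Let $\varphi$, $\omega$ and $\varphi_Y$ be the characteristic functions of $X_0$, $W_0$ and $Y_0$. If $\E|Y_0|<\infty$, Campbell's formula gives the relation used in \cite{IMRS},
\begin{equation}\label{eq:inv1}
\varphi_Y(u)=1+\frac u\gamma\,\frac{\varphi'(u)}{\varphi(u)}\;.
\end{equation}
Pileup enters through the denominator, which decays like $|u|^{-\gamma}$. Since $\omega(u)=\varphi(u)/\varphi(\rho u)$ and $\varphi_Y$ vanishes at infinity, we also have
\begin{equation}\label{eq:inv2}
D(u):=\frac u\gamma\,\frac{\omega'(u)}{\omega(u)}=\varphi_Y(u)-\varphi_Y(\rho u)\;,\qquad
\varphi_Y(u)=-\sum_{j\ge1}D(\rho^{-j}u)\;.
\end{equation}
Now $|\omega|\ge\rme^{-2\lambda}$, as is usual in decompounding \cite{BG}. The innovations cannot be formed from unordered data, but $\omega$ appears in a covariance. For $B\ge2$ put
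\[
S_l(u)=\int\rme^{\rmi ux}\,\cH_l(\rmd x)\;,\qquad
\Gamma(u)=\frac{\Cov\big(S_1(u),S_1(\rho u)\big)}{B-1}\;,
\]
where $\Cov(\xi,\xi')=\E[\xi\bar\xi']-\E[\xi]\,\E[\bar\xi']$. Set $V(u,v)=\varphi(u-v)-\varphi(u)\varphi(-v)$ and, for $k\ge0$,
\begin{align*}
\Omega_k(u)&=\prod_{j=0}^{k-1}\omega(\rho^ju)\;,&V_k(u)&=V(\rho^ku,\rho u)-\1_{k=1}\;,\\
\Omega_{-k}(u)&=\prod_{j=1}^{k}\omega(-\rho^ju)\;,&V_{-k}(u)&=V(u,\rho^{k+1}u)\;.
\end{align*}
The autoregression gives $\E[\rme^{\rmi vX_k}\mid X_0]=\Omega_k(v)\rme^{\rmi\rho^kvX_0}$ for $k\ge0$. Conditioning on the earlier of the two variables, we get, for all $k\in\mathbb Z$,
\[
\Cov(\rme^{\rmi uX_k},\rme^{\rmi\rho uX_0})=\Omega_k(u)\,(V_k(u)+\1_{k=1})\;.
\]
Summing over the pairs of indices in a frame yields
\begin{equation}\label{eq:cov}
\omega=\Gamma-\sum_{|k|<B}c_k\,\Omega_kV_k\;,\qquad c_k=\frac{B-|k|}{B-1}\in[0,2]\;.
\end{equation}
Each $V_k$ depends only on the marginal law and is $O(|u|^{-\gamma})$. At high frequencies, \eqref{eq:cov} is therefore a contractive fixed point equation for $\omega$, and it involves no division by $\varphi$.

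\subsection{Nonparametric estimation}

Fix $K,L,m>0$ and $s>1/2$. We use the class of \cite{IMRS},
\[
\Theta=\Big\{\theta\text{ density}:\ \int|y|^{4+m}\theta(y)\,\rmd y\le K\,,\ \int(1+u^2)^s|\varphi_Y(u)|^2\rmd u\le L^2\Big\}\;,
\]
and assume that it is not degenerate.
\begin{enumerate}[label=(SN-\arabic*),leftmargin=*,start=2]
\item\label{SN2} Some density satisfies both inequalities strictly.
\end{enumerate}
Throughout, $c$ and $C$ denote positive constants that depend only on $\lambda,\alpha,K,L,s,m$ and may change from line to line.

Let $\hat\varphi=n^{-1}\sum_lS_l$. For a cutoff $U\ge1$, the estimator of \cite{IMRS} is
\begin{equation}\label{eq:est1}
\hat\theta^{(1)}_U(x)=\max\Big(0,\ \frac1{2\pi}\int_{-U}^U\rme^{-\rmi ux}\Big(1+\frac u\gamma\frac{\hat\varphi'(u)}{\hat\varphi(u)}\1_{|\hat\varphi(u)|>\kappa}\Big)\rmd u\Big)\;.
\end{equation}
We take $\kappa=c_*(1+U)^{-\gamma}/2$, with $c_*$ as in Lemma~\ref{lem:basic}. A second estimator $\hat\theta^{(2)}_U$, based on \eqref{eq:inv2} and \eqref{eq:cov}, is defined in Section~\ref{sec:constr}.

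\begin{theorem}\label{thm:main}
Assume \ref{SN1} and \ref{SN2}. For integers $M,B\ge1$ and $n=MB$, let
\[
r(M,B)=\min\Big\{n^{-\frac{2s}{2s+3+2\gamma}},\ M^{-\frac{2s}{2s+3}}\Big\}\;.
\]
Then, with the infimum taken over all estimators based on $\cH_1,\dots,\cH_M$,
\[
c\,r(M,B)\le\inf_{\hat\theta}\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|_2^2\le C\,r(M,B)\;.
\]
The first rate in the minimum is attained by $\hat\theta^{(1)}_U$ with $U=n^{1/(2s+3+2\gamma)}$. For $B\ge2$, the second is attained by $\hat\theta^{(2)}_U$ with $U=M^{1/(2s+3)}$.
\end{theorem}

\begin{theorem}\label{thm:sup}
Assume \ref{SN1} and \ref{SN2}, and let $v_n=n^{-(2s-1)/(4s+4+4\gamma)}$. For $n\ge2$, with the infimum taken over all symmetric functions of $X_1,\dots,X_n$,
\[
c\,v_n\le\inf_{\hat\theta}\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|_\infty\le C\,v_n\log n\;.
\]
The upper bound holds for $\hat\theta^{(1)}_U$ with $U=n^{1/(2s+2+2\gamma)}$.
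\end{theorem}

\begin{proof}
See Section~\ref{sec:lower} for the lower bounds and Sections~\ref{sec:up1} and~\ref{sec:up2} for the upper bounds.
\end{proof}

\begin{remark}
Taking $M=1$ and then $B=1$ shows that the presence of $\gamma$ in the exponent is due to the loss of order, and that no symmetric estimator avoids it. The lower bound covers procedures that search the histogram for the exact coincidences $X_{i+1}=\rho X_i$, which reveal a proportion $\rme^{-\lambda}$ of the transitions. Our estimators do not use these coincidences. They only need $S_l$ and $S_l'$ on $[-U,U]$.
\end{remark}

\begin{remark}
Theorem~2.1 of \cite{IMRS} announces the uniform rate $n^{-(2s-1)/(4s+2+4\gamma)}\sqrt{\log n}$ for a symmetric estimator, and this rate is conjectured there to be optimal. By Theorem~\ref{thm:sup} it cannot be attained by such an estimator. The discrepancy comes from the factor $u$ in \eqref{eq:est1}, which is omitted in \cite{IMRS} when the stochastic error is bounded. With $4s+4$ in place of $4s+2$, the conjectured optimality holds among symmetric estimators, up to a logarithm.
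\end{remark}

\begin{remark}
Both theorems remain true if $\Theta$ is restricted to densities supported in $[0,\infty)$, provided \ref{SN2} holds in that subclass; see Remark~\ref{rem:pos}. The constants are not uniform in $\lambda$. In particular, $\hat\theta^{(2)}_U$ divides by a quantity that is exponentially small in $\lambda$, so its advantage requires large samples when many photons arrive per sampling period.
\end{remark}

\section{Construction of the covariance estimator}\label{sec:constr}

Formula \eqref{eq:inv2} requires both $\omega$ and $\omega'$, so we estimate them together. For a differentiable $f$ write $[f]=(f,f')$. Pairs are multiplied by the Leibniz rule
\[
(y_0,y_1)(z_0,z_1)=(y_0z_0,\ y_0z_1+y_1z_0)\;,
\]
for which the norm $|(z_0,z_1)|=|z_0|+|z_1|$ is submultiplicative. For a pair-valued function $\bw=(w_0,w_1)$ and $|t|\le1$, put $\bw_t(u)=(w_0(tu),t\,w_1(tu))$. For $k\ge0$ define
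\[
\mathbf\Omega_k(\bw)=\prod_{j=0}^{k-1}\bw_{\rho^j}\;,\qquad\mathbf\Omega_{-k}(\bw)=\prod_{j=1}^{k}\bw_{-\rho^j}\;,
\]
so that $\mathbf\Omega_k([\omega])=[\Omega_k]$ for all $k\in\mathbb Z$.

Let $C_1=\lambda K^{1/(4+m)}$. Let $\Pi$ project the two coordinates of a pair on the centered discs of radii $1$ and $C_1$. This map is $1$-Lipschitz and fixes $[\omega](u)$. We show in Section~\ref{sec:up2} that, for some constant $C_2$,
\begin{equation}\label{eq:ak}
|[V_k](u)|\le a_k(u):=C_2\min\big(|u|^{-\gamma},\rho^{|k|}|u|\big)\;,\qquad|u|\ge1\;.
\end{equation}
Since $\sum_kk^2a_k(u)\le C|u|^{-\gamma}(1+\log|u|)^3$, we can fix $u_0\ge1$ such that
\begin{equation}\label{eq:u0}
4\sum_{k\in\mathbb Z}|k|(1+C_1|k|)\,a_k(u)\le\tfrac12\;,\qquad|u|\ge u_0\;.
\end{equation}
The estimator is computed in three steps.

\begin{enumerate}[leftmargin=*]
\item Compute the empirical covariance
\[
\hat\Gamma(u)=\frac1{M(B-1)}\sum_{l=1}^M\big(S_l(u)-B\hat\varphi(u)\big)\big(S_l(-\rho u)-B\hat\varphi(-\rho u)\big)\;.
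\]
Define $\hat V_k$ like $V_k$, with $\hat\varphi$ in place of $\varphi$. Let $\mathbf v_k(u)$ be $[\hat V_k](u)$ with both coordinates projected on the centered disc of radius $a_k(u)$.

\item Starting from $\bw^{(0)}=0$, iterate $\lceil\log_2M\rceil$ times
\begin{equation}\label{eq:iter}
\bw^{(t+1)}(u)=
\begin{cases}
\Pi\,[\hat\varphi/\hat\varphi(\rho\,\cdot)](u)\;,&|u|\le u_0\;,\\[2pt]
\Pi\Big([\hat\Gamma]-\sum_{|k|<B}c_k\,\mathbf\Omega_k(\bw^{(t)})\,\mathbf v_k\Big)(u)\;,&|u|>u_0\;.
\end{cases}
\end{equation}
The first line is read as $0$ if $\hat\varphi(\rho u)=0$. Call the result $(w_0,w_1)$.

\item Put $\hat D(u)=u\,w_1(u)/(\gamma\,w_0(u))$ if $|u|\le U$ and $|w_0(u)|\ge\rme^{-2\lambda}/2$, and $\hat D(u)=0$ otherwise. Then $\hat\theta^{(2)}_U$ is the real part of the inverse Fourier transform of $-\sum_{j\ge1}\hat D(\rho^{-j}\,\cdot)$.
\end{enumerate}

\section{Information bounds for the histogram of a Markov chain}\label{sec:info}

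The score of a statistic is the conditional expectation of the score of the full data. We bound this conditional expectation for a general Markov chain, since the argument does not use the shot-noise structure.

Let $(Z_i)_{i\ge0}$ be a stationary Markov chain on a standard Borel space, with kernel $P$, marginal law $\mu$ and $\beta$-mixing coefficients $\beta_k$. Suppose that there are constants $\varepsilon\in(0,1)$ and $q>2$, a probability measure $\nu$, a measurable function $p\ge0$ and a set $\mathsf C$ with the following properties.
\begin{enumerate}[label=(M-\arabic*),leftmargin=*]
\item\label{M1} $\beta_k\le\varepsilon^{-1}\rme^{-\varepsilon k}$ for all $k\ge1$.
\item\label{M2} For all $x$, we have $\1_{p(x,y)>0}\,P(x,\rmd y)=p(x,y)\,\nu(\rmd y)$ and $\bar p(x):=\int p(x,y)\,\nu(\rmd y)\ge\varepsilon$.
\item\label{M3} $\iint p^q\,\rmd\mu\,\rmd\nu\le\varepsilon^{-1}$, $\mu(\mathsf C)\ge\varepsilon$, and $p(x,\cdot)\ge\varepsilon$ $\nu$-a.e.\ for $x\in\mathsf C$.
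\end{enumerate}
Condition \ref{M2} allows $P$ to have a singular part. This is needed for the shot-noise, whose kernel has an atom at $\rho x$.

\begin{theorem}\label{thm:shuffle}
Assume \ref{M1}--\ref{M3}. Let $\ell(x,y)$ be a bounded measurable function that vanishes where $p=0$ and satisfies $\int\ell(x,y)P(x,\rmd y)=0$ for all $x$. Put
\[
\zeta(y)=\int\ell(x,y)p(x,y)\,\mu(\rmd x)\;,\qquad\cG=\sigma\Big(Z_0,\ Z_B,\ \sum_{i=1}^B\delta_{Z_i}\Big)\;.
\]
There is a constant $A$, depending only on $\varepsilon$ and $q$, such that for all $B\ge1$,
\[
I_B(\ell):=\E\bigg[\Big(\E\Big[\sum_{i=1}^B\ell(Z_{i-1},Z_i)\Bigm|\cG\Big]\Big)^2\bigg]\le A\Big(B\,\|\zeta\|_{L^2(\nu)}^2+\|\ell\|_\infty^2\Big)\;.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:shuffle}.
\end{proof}

When $\ell$ is the score of a perturbation $\dot P$ of the kernel, $\zeta\nu=\mu\dot P$. A perturbation that preserves the marginal law thus leaves only a bounded amount of information in the histogram. For densities bounded above and below, the theorem also identifies the linear term, which is the one obtained in \cite{Smiga} by Gaussian approximation.

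\begin{coro}
Suppose that $P(x,\rmd y)=p(x,y)\mu(\rmd y)$ with $\varepsilon\le p\le\varepsilon^{-1}$. Let $P^*$ be the adjoint of $P$ in $L^2(\mu)$. Then, for some $A$ depending only on $\varepsilon$,
\[
0\le I_B(\ell)-B\,\big\langle\zeta,(1-P^*P)^{-1}\zeta\big\rangle_{L^2(\mu)}\le A\|\ell\|_\infty^2\;.
\]
\end{coro}
\begin{proof}
By Doeblin's condition, Theorem~\ref{thm:shuffle} applies with $\nu=\mu$, and $v=\sum_{k\ge0}(P^*P)^k\zeta$ satisfies $\|v\|_\infty\le A\|\ell\|_\infty$. The function $\ell_0(x,y)=v(y)-Pv(x)$ has the same $\zeta$ as $\ell$. Its sum along the path is $\cG$-measurable, has variance $B\langle\zeta,v\rangle$, and is orthogonal to the sum of $\ell-\ell_0$. Hence $I_B(\ell)=B\langle\zeta,v\rangle+I_B(\ell-\ell_0)$, and the theorem bounds the last term.
\end{proof}

We return to the shot-noise. Let $\theta_0$ be the density given by Lemma~\ref{lem:base}, and consider the convex set
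\[
\Theta_0=\{\theta\in\Theta:\ \theta_0/2\le\theta\le2\theta_0\}\;.
\]
Write $\|g\|_{H^r}^2=\int(1+u^2)^r|\mathcal Fg(u)|^2\rmd u$, where $\mathcal F$ is the Fourier transform.

\begin{theorem}\label{thm:tv}
Let $g$ be a smooth function with compact support in $(1,4)$, and suppose that $\theta$ and $\theta+g'$ belong to $\Theta_0$. The total variation distance between the laws of $(\cH_1,\dots,\cH_M)$ under these two densities is at most
\begin{equation}\label{eq:tv}
C\big(\sqrt n\,\|g\|_{H^{-\gamma}}+\sqrt M\,\|g\|_\infty\big)\;.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:tv}.
\end{proof}

\section{Proofs}\label{sec:proofs}

For a random variable or a random pair $\xi$, we write $\|\xi\|_r=(\E|\xi|^r)^{1/r}$.

\subsection{Proof of Theorem~\ref{thm:shuffle}}\label{sec:shuffle}

Exchanging two adjacent segments of the path changes three transitions and preserves the histogram. We use this move to replace the score by a much smaller statistic with the same conditional expectation. Block exchanges for Markov chains appear in \cite{DF}, and the use of a symmetry to produce centered statistics follows Stein \cite{Stein}. For i.i.d.\ pairs, the analogous conditional expectation is studied by chaos decomposition in \cite{HLP}.

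In this proof $A$ denotes constants depending only on $\varepsilon$ and $q$. We may assume that $\|\ell\|_\infty=1$ and $B\ge20$. Write $e_i=(Z_{i-1},Z_i)$ and $\chi=\1_{\mathsf C}/\mu(\mathsf C)$. Let $w(x,y)=\chi(x)/p(x,y)$ if $p(x,y)\ge\varepsilon$, and $w(x,y)=0$ otherwise. Then
\begin{equation}\label{eq:w}
0\le w\le\varepsilon^{-2}\;,\qquad w(x,y)\,P(x,\rmd y)=\chi(x)\,\nu(\rmd y)\;.
\end{equation}
For a level $T\ge1$ chosen below, define the following functions of three transitions $(x_1,y_1),(x_2,y_2),(x_3,y_3)$:
\begin{align*}
G_0&=\ell(x_1,y_1)\;,\qquad\tau=\1_{p(x_1,y_1)\le T}\,\1_{p(x_1,y_2)\le T}\;,\\
G&=\ell(x_1,y_1)\,\frac{p(x_1,y_2)}{\bar p(x_1)}\,w(x_2,y_2)\,w(x_3,y_3)\;,\\
\tilde G&=\1_{p(x_1,y_1)>0}\,\frac{(\ell p)(x_1,y_2)}{\bar p(x_1)}\,w(x_2,y_2)\,w(x_3,y_3)\;.
\end{align*}

\paragraph{Step 1: the exchange identity.}
For indices in $\{1,\dots,B\}$, set
\[
(i',j',k')=\begin{cases}(i,\ i+k-j,\ k)&\text{if }i<j<k\;,\\(j+i-k,\ i,\ j)&\text{if }j<k<i\;.\end{cases}
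\]
We claim that in both cases
\begin{equation}\label{eq:swap}
\E\big[(G\tau)(e_i,e_j,e_k)\bigm|\cG\big]=\E\big[(\tilde G\tau)(e_{i'},e_{j'},e_{k'})\bigm|\cG\big]\;.
\end{equation}
Cutting the transitions $i,j,k$ splits $Z_0,\dots,Z_B$ into four segments. Let $\mathbb Q$ be the law under which these segments are independent chains with kernel $P$, the first started from $\mu$ and the others from $\nu$. Define $\mathbb Q'$ in the same way from $i',j',k'$. Let $H$ be a bounded $\cG$-measurable function of the path. By \ref{M2} and \eqref{eq:w},
\begin{align*}
\E[H\,G\tau]&=\int H\,\tau\,\frac{(\ell p)(x_1,y_1)\,p(x_1,y_2)}{\bar p(x_1)}\,\chi(x_2)\chi(x_3)\,\rmd\mathbb Q\;,\\
\E[H\,\tilde G\tau]&=\int H\,\tau\,\frac{p(x_1,y_1)\,(\ell p)(x_1,y_2)}{\bar p(x_1)}\,\chi(x_2)\chi(x_3)\,\rmd\mathbb Q'\;,
\end{align*}
where the transitions are read at $(i,j,k)$ in the first line and at $(i',j',k')$ in the second. Exchanging the two middle segments maps $\mathbb Q$ to $\mathbb Q'$ and preserves $H$. The transitions of the new path at $(i',j',k')$ are $(x_1,y_2)$, $(x_3,y_1)$ and $(x_2,y_3)$. Substituting them in the second integrand gives the first one. This proves \eqref{eq:swap}.

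\paragraph{Step 2: averaging and decoupling.}
Let $N=\lfloor B/20\rfloor$ and split $\{1,\dots,B\}$ into at most $40$ intervals with at most $N$ elements each. It suffices to treat the sum over one such interval $I$. Let $d$ be its size.

Put $\cT=I\times(I+4N)\times(I+8N)$ if $\max I+8N\le B$. Otherwise $\min I>8N$, and we put $\cT=I\times(I-8N)\times(I-4N)$. Let $\cT'$ be the image of $\cT$ under the injective map of Step~1. Each of $\cT$ and $\cT'$ lies in a product of three intervals with at most $3d$ elements, at mutual distances larger than $2N$. We call the corresponding pieces of the chain the first, second and third stretch, in the order of the coordinates.

Write $\Sigma[F]=d^{-2}\sum_{(i,j,k)\in\cT}F(e_i,e_j,e_k)$, and define $\Sigma'[F]$ likewise with $\cT'$. Since $\Sigma[G_0]=\sum_{i\in I}\ell(e_i)$, identity \eqref{eq:swap} gives
\begin{equation}\label{eq:split}
\Big\|\E\Big[\sum_{i\in I}\ell(e_i)\Bigm|\cG\Big]\Big\|_2\le\big\|\Sigma[G_0-G\tau]\big\|_2+\big\|\Sigma'[\tilde G\tau]\big\|_2\;.
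\end{equation}
Both variables on the right are bounded by $ABT$. Replacing the three stretches by independent copies changes their joint law by at most $2\beta_{2N}$ in total variation. If $T$ is a fixed power of $B$, the two second moments therefore change by at most $A$, by \ref{M1}. We write $\E^*$ for the expectation with independent stretches.

We can now remove the truncation. Both $|G|$ and $|\tilde G|$ are bounded by $AF$, where $F=p(x_1,y_2)w(x_2,y_2)$. By \eqref{eq:w}, \ref{M2} and \ref{M3},
\[
\E^*[F^q]\le A\;,\quad\E^*\big[F^2\1_{p(x_1,y_2)>T}\big]\le AT^{2-q}\;,\quad\PP\big(p(x_1,y_1)>T\big)\le AT^{1-q}\;.
\]
By H\"older's inequality, $\E^*[F^2(1-\tau)]\le AB^{-2}$ when $T$ is a large enough power of $B$, depending only on $q$. Removing $\tau$ then changes each $L^2$ norm by at most $Ad/B\le A$. It remains to prove that
\begin{equation}\label{eq:goal}
\E^*\big[\Sigma[G_0-G]^2\big]\le A\;,\qquad\E^*\big[\Sigma'[\tilde G]^2\big]\le A\big(d\,\|\zeta\|_{L^2(\nu)}^2+1\big)\;.
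\end{equation}

\paragraph{Step 3: two martingales.}
We have $\Sigma[G_0-G]=\sum_{i\in I}\ell(e_i)\big(1-\bar w\,\Phi(Z_{i-1})\big)$, where
\[
\Phi(x)=\frac1d\sum_j\frac{p(x,Z_j)}{\bar p(x)}\,w(e_j)\;,\qquad\bar w=\frac1d\sum_kw(e_k)
\]
are averages over the second and third stretch. Given these two stretches, the terms of the sum over $i$ are martingale differences. Hence
\[
\E^*\big[\Sigma[G_0-G]^2\big]\le d\int\E^*\big[(1-\bar w\,\Phi(x))^2\big]\,\mu(\rmd x)\;.
\]
By \eqref{eq:w}, $\bar w$ and $\Phi(x)$ have mean $1$ and $\bar w\le\varepsilon^{-2}$. By Lemma~\ref{lem:mix}(i), their variances are at most $A/d$ and $A\|p(x,\cdot)\|_{L^q(\nu)}^2/d$. With \ref{M3}, this proves the first bound in \eqref{eq:goal}.

Next, $\Sigma'[\tilde G]=\sum_jw(e_j)\,\Xi_j(Z_j)$, where
\[
\Xi_j(y)=\frac1d\sum_ic_{ij}\,\frac{\1_{p(e_i)>0}}{\bar p(Z_{i-1})}\,(\ell p)(Z_{i-1},y)\;,\qquad c_{ij}=\frac1d\sum_{k:(i,j,k)\in\cT'}w(e_k)\le3\varepsilon^{-2}\;.
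\]
We have $\int\Xi_j\,\rmd\nu=0$. By \eqref{eq:w}, the terms of the sum over $j$ are thus martingale differences given the first and third stretch, and
\[
\E^*\big[\Sigma'[\tilde G]^2\big]\le\varepsilon^{-2}\sum_j\int\E^*\big[\Xi_j(y)^2\big]\,\nu(\rmd y)\;.
\]
Given the third stretch, $\Xi_j(y)$ has mean $d^{-1}\sum_ic_{ij}\,\zeta(y)$. Its variance is at most $A\|p(\cdot,y)\|_{L^q(\mu)}^2/d$, by Lemma~\ref{lem:mix}(i). Since $i$ and $j$ take at most $3d$ values, the second bound in \eqref{eq:goal} follows from \ref{M3}.\qed

\subsection{Proof of Theorem~\ref{thm:tv}}\label{sec:tv}

For $t\in[0,1]$, let $\mu_t$ and $P_t$ be the marginal law and the kernel of the chain with mark density $\theta^t=\theta+tg'\in\Theta_0$. All bounds below are uniform in $t$. The jump density \eqref{eq:check} is $\check\theta^t=\check\theta+t\eta$, where
\[
\eta(v)=\frac{g(v/\rho)-g(v)}{\alpha v}
\]
is supported in $[\rho,4]$ and has integral zero. The law of $W_0$ is $F_t=\rme^{-\lambda}\delta_0+f_t(v)\rmd v$, with
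\[
f_t=\rme^{-\lambda}\sum_{k\ge1}\frac{\lambda^k}{k!}(\check\theta^t)^{*k}\;,\qquad\dot f_t:=\partial_tf_t=\lambda\,\eta*F_t\;.
\]

\paragraph{Step 1: the assumptions of Theorem~\ref{thm:shuffle}.}
As $\rho<1$, we can fix $q>2$ and $a<1<b<2$ such that $(q-1)b\rho<1$ and $(q-1)b<qa$. Recall that $\theta^t(y)$ lies between two constant multiples of $\rme^{-|y|}$. By Campbell's formula, $\E\,\rme^{r|X_0|}$ and $\E\,\rme^{r|W_0|}$ are bounded for each $r<1$. By \eqref{eq:check}, $c\,\rme^{-b|v|}\le\check\theta^t(v)\le C\rme^{-|v|}$. Since $\lambda\rme^{-\lambda}\check\theta^t\le f_t\le\lambda\check\theta^t*F_t$, we obtain
\[
c\,\rme^{-b|v|}\le f_t(v)\le C\rme^{-a|v|}\;.
\]
Take
\[
\nu(\rmd y)=\tfrac b2\rme^{-b|y|}\rmd y\;,\qquad p(x,y)=\tfrac2b\rme^{b|y|}f_t(y-\rho x)\1_{y\ne\rho x}\;.
\]
Then \ref{M2} holds with $\bar p=1-\rme^{-\lambda}$. On a fixed interval $\mathsf C$ with $\mu_t(\mathsf C)\ge1/2$, we have $p(x,\cdot)\ge c$ a.e. Moreover,
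\[
\iint p^q\,\rmd\mu_t\,\rmd\nu\le C\iint\rme^{-qa|v|+(q-1)b(|v|+\rho|x|)}\,\rmd v\,\mu_t(\rmd x)\le C\;.
\]
This gives \ref{M3}, and \ref{M1} is Lemma~\ref{lem:basic}(iii).

\paragraph{Step 2: the score.}
Let $\ell(x,y)=(\dot f_t/f_t)(y-\rho x)\1_{y\ne\rho x}$. It is centered under $P_t(x,\cdot)$. For $z\in[\rho,4]$ we have $\check\theta^t(v-z)\le C\check\theta^t(v)$, and hence $f_t(v-z)\le Cf_t(v)$. Therefore
\begin{equation}\label{eq:ell}
|\dot f_t|\le\lambda|\eta|+\lambda|\eta|*f_t\le C\|g\|_\infty f_t\;,\qquad\|\ell\|_\infty\le C\|g\|_\infty\;.
\end{equation}
By stationarity, $\int\dot f_t(y-\rho x)\mu_t(\rmd x)=\lambda(\eta*\mu_t)(y)$. It follows that
\[
\|\zeta\|_{L^2(\nu)}\le C\sum_{r=\pm b/2}\big\|(\rme^{r\cdot}\eta)*(\rme^{r\cdot}\mu_t)\big\|_2\;.
\]
In the strip $|\mathrm{Re}\,z|<1$ we have $\E\,\rme^{zX_0}=\exp\big(\gamma\int_0^z(\E\,\rme^{\xi Y_0}-1)\,\rmd\xi/\xi\big)$. Integrate from $0$ to $r$ and then from $r$ to $r+\rmi u$. The first piece is bounded. On the second, the integral of $\E\,\rme^{\xi Y_0}/\xi$ is at most $C\|\rme^{r\cdot}\theta^t\|_2\le C$ in modulus, by the Cauchy--Schwarz inequality and Plancherel's identity. The remaining term gives
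\[
|\E\,\rme^{(r+\rmi u)X_0}|\le C(1+|u|)^{-\gamma}\;.
\]
A fixed dilation, and multiplication by a fixed smooth compactly supported function, are bounded operators on $H^{-\gamma}$. Plancherel's identity thus yields
\begin{equation}\label{eq:zeta}
\|\zeta\|_{L^2(\nu)}\le C\sum_{r=\pm b/2}\|\rme^{r\cdot}\eta\|_{H^{-\gamma}}\le C\|g\|_{H^{-\gamma}}\;.
\end{equation}

\paragraph{Step 3: summing over frames.}
Let $\PP_{t,t'}$ be the law of $X_0,\dots,X_n$ with initial law $\mu_t$ and kernel $P_{t'}$. Fix an event $E\in\sigma(\cH_1,\dots,\cH_M)$. By \eqref{eq:ell} and dominated convergence,
\[
\partial_{t'}\PP_{t,t'}(E)\big|_{t'=t}=\E_{t,t}\Big[\1_E\sum_{i=1}^n\ell(X_{i-1},X_i)\Big]\;.
\]
Let $\xi_l$ be the conditional expectation of the sum over the $l$-th frame given $(X_{(l-1)B},X_{lB},\cH_l)$. Given $X_0,X_B,\dots,X_{MB}$, the frames are independent, and the law of each depends only on its two endpoints. The derivative is therefore equal to $\E_{t,t}[\1_E\sum_l\xi_l]$. By the Markov property the $\xi_l$ are martingale differences, so this is at most $\sqrt{M I_B(\ell)}$ in modulus. By Theorem~\ref{thm:shuffle}, \eqref{eq:ell} and \eqref{eq:zeta}, it is bounded by \eqref{eq:tv}.

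It remains to vary the initial law. Under $\mu_t$, $X_0$ is the sum of the points of a Poisson process. The intensities for $t$ and $t'$ differ by $\gamma(t-t')g(z)\,\rmd z/z$. Coupling the two processes shows that the total variation distance between $\mu_t$ and $\mu_{t'}$ is at most $C|t-t'|\,\|g\|_\infty$. Thus all Dini derivatives of $t\mapsto\PP_{t,t}(E)$ are bounded in modulus by \eqref{eq:tv}, and so is $\PP_{1,1}(E)-\PP_{0,0}(E)$.\qed

\begin{remark}\label{rem:pos}
For positive marks, the state space is $[0,\infty)$ and we use the second density of Lemma~\ref{lem:base}. The lower bound on $f_t$ then holds for $v\ge\rho/2$. Condition $\nu$ on $[\rho,\infty)$, let $p$ be the density of the continuous part of $P_t$ restricted to this half-line, and take $\mathsf C=[0,1/2]$. We have $\bar p\ge\PP(W_0\ge\rho)\ge c$. For a fixed large $k$, we also have $\mu_t(\mathsf C)\ge\rme^{-\lambda k}\PP(\rho^kX_0\le1/2)\ge c$. Since $\dot f_t$ is supported in $[\rho,\infty)$, the score, with the convention $0/0=0$, vanishes where $p=0$. The rest of the proof is unchanged.
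\end{remark}

\subsection{Lower bounds in Theorems~\ref{thm:main} and~\ref{thm:sup}}\label{sec:lower}

Fix a smooth $\psi$ with compact support in $(1,4)$ and equal to $1$ on $[2,3]$. For an integer $J\ge1$, a constant $\delta>0$ and $I\subset\{J+1,\dots,2J\}$, put
\[
g_I(y)=\delta J^{-s-1/2}\,\psi(y)\sum_{j\in I}\frac{\sin(2\pi jy)}{2\pi j}\;,\qquad\theta_I=\theta_0+g_I'\;.
\]
As $\mathcal F\psi$ decays rapidly, $\sum_{j\in\mathbb Z}|\mathcal F\psi(u-2\pi j)|$ is bounded in $u$. For $r\in\{-\gamma,s+1\}$ we also have $\int(1+u^2)^r|\mathcal F\psi(u\pm2\pi j)|\rmd u\le Cj^{2r}$. The Cauchy--Schwarz inequality gives the first of the bounds
\[
\|g_I\|_{H^r}\le C\delta|I|^{1/2}J^{r-s-3/2}\;,\quad\|g_I\|_\infty\le C\delta|I|J^{-s-3/2}\;,\quad\|g_I'\|_\infty\le C\delta\;,
\]
and the other two are immediate. In particular $\|g_I'\|_{H^s}\le C\delta$. For small $\delta$, every $\theta_I$ thus belongs to $\Theta_0$, whatever $J$.

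For Theorem~\ref{thm:main}, take $J=\lceil\max(n^{1/(2s+3+2\gamma)},M^{1/(2s+3)})\rceil$. If two sets $I$ differ by one element, Theorem~\ref{thm:tv} bounds the distance between the corresponding laws by
\[
C\delta\big(\sqrt n\,J^{-s-3/2-\gamma}+\sqrt M\,J^{-s-3/2}\big)\le2C\delta\le\tfrac12
\]
for small $\delta$. On $[2,3]$, the functions $g'_{\{j\}}$ are orthogonal with squared norm $\delta^2J^{-2s-1}/2$. Assouad's lemma \cite[Theorem~2.12]{Tsy} bounds the minimax risk from below by $cJ\cdot J^{-2s-1}\ge c\,r(M,B)$.

For Theorem~\ref{thm:sup}, take $M=1$, $J=\lceil n^{1/(2s+2+2\gamma)}\rceil$ and $I=\{J+1,\dots,2J\}$. The laws of $\cH_1$ under $\theta_0$ and $\theta_I$ are at distance at most $C\delta(\sqrt n\,J^{-s-1-\gamma}+1)\le1/2$ for small $\delta$. On the other hand, $\theta_I(2)-\theta_0(2)=\delta J^{1/2-s}\ge c\,v_n$. Le Cam's two-point inequality concludes the proof.\qed

\subsection{Upper bounds for $\hat\theta^{(1)}_U$}\label{sec:up1}

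Taking the positive part in \eqref{eq:est1} can only reduce the error, so we ignore it. Let $\Delta=\hat\varphi-\varphi$, $\Psi=\varphi'/\varphi$ and $\hat\Psi=(\hat\varphi'/\hat\varphi)\1_{|\hat\varphi|>\kappa}$. By Lemmas~\ref{lem:basic} and~\ref{lem:mix}(i), $\|[\Delta](u)\|_4\le Cn^{-1/2}$ for all $u$.

On $[-U,U]$ we have $|\varphi|\ge2\kappa$. If $|\hat\varphi|>\kappa$, then $\hat\Psi-\Psi=(\Delta'-\Psi\Delta)/\hat\varphi$. Otherwise $|\Delta|\ge\kappa$ and $\hat\Psi=0$. As $\Psi$ is bounded, in both cases
\begin{equation}\label{eq:lin}
|\hat\Psi-\Psi|\le C\,\frac{|[\Delta]|}\kappa\;,\qquad\Big|\hat\Psi-\Psi-\frac{\Delta'-\Psi\Delta}\varphi\Big|\le C\,\frac{|[\Delta]|^2}{\kappa^2}\;.
\end{equation}
The first inequality, \eqref{eq:inv1} and Plancherel's identity give
\[
\E_\theta\|\hat\theta^{(1)}_U-\theta\|_2^2\le C\big(U^{3+2\gamma}/n+U^{-2s}\big)\;,
\]
which is the first rate in Theorem~\ref{thm:main}.

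Now let $U=n^{1/(2s+2+2\gamma)}$. Then $U\le n^{1/3}$ and $v_n=U^{1/2-s}=U^{3/2+\gamma}/\sqrt n$. The frequencies $|u|>U$ contribute at most $Cv_n$ to the uniform risk. The remainder in the second inequality of \eqref{eq:lin} contributes at most $CU^{2+2\gamma}/n\le Cv_n$. The term $\Psi\Delta/\varphi$ contributes at most $CU^{1+\gamma}/\sqrt n\le Cv_n$, because $|u\Psi(u)|\le2\gamma$. Up to a constant factor, what remains is
\[
\sup_x\Big|\frac1n\sum_{i=1}^nX_i\,\mathcal K(X_i-x)-\E\big[X_0\,\mathcal K(X_0-x)\big]\Big|\;,\qquad\mathcal K(z)=\int_{-U}^U\frac{u\,\rme^{\rmi uz}}{\varphi(u)}\,\rmd u\;.
\]
Lemma~\ref{lem:basic}(ii), Plancherel's identity and an integration by parts give
\[
\|\mathcal K\|_2^2\le CU^{3+2\gamma}\;,\qquad|\mathcal K(z)|\le\frac{CU^{2+\gamma}}{1+|z|}\;,\qquad\|\mathcal K'\|_\infty\le CU^{3+\gamma}\;.
\]
Replace $z\mathcal K(z-x)$ by $h_x(z)=z\mathcal K(z-x)\1_{|z|\le n^{1/4}}$. As $\E X_0^4\le C$, this changes the expected supremum by at most $Cn^{-3/4}U^{2+\gamma}\le Cv_n$. For $|x|\ge n$, $\|h_x\|_\infty$ obeys the same bound. Restricting $x\in[-n,n]$ to a grid of mesh $n^{-2}$ costs at most $Cn^{-7/4}U^{3+\gamma}\le Cv_n$.

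We have $\|h_x\|_\infty\le R:=Cn^{1/4}U^{2+\gamma}$, and $\E|h_x(X_0)|^2\le CU^{3+2\gamma}$ by Lemma~\ref{lem:basic}(iv). The autocovariances at lag $j$ of the real and imaginary parts of $h_x(X_i)$ are thus bounded by $C\min(U^{3+2\gamma},R^2\rme^{-cj})$. Their sum is at most $CU^{3+2\gamma}\log n$. By Lemma~\ref{lem:mix}(ii) and a union bound over the $O(n^3)$ grid points, the expected maximum is at most
\[
C\big(v_n\log n+R\,n^{-1}\log^3n\big)\;.
\]
Since $R/n\le Cv_nn^{-1/12}$, Theorem~\ref{thm:sup} follows.\qed

\subsection{Upper bound for $\hat\theta^{(2)}_U$}\label{sec:up2}

\paragraph{Step 1: the empirical covariance.}
Let $\tilde S_l=(S_l-B\varphi)/\sqrt B$. Then
\[
\frac{B-1}B\,\hat\Gamma(u)=\frac1M\sum_{l=1}^M\tilde S_l(u)\tilde S_l(-\rho u)-B\,\Delta(u)\Delta(-\rho u)\;.
\]
By Lemma~\ref{lem:mix}(i), $\|[\tilde S_l](u)\|_{4+m/2}\le C$. The summands have mean $(B-1)\Gamma(u)/B$, and they and their derivatives are bounded in $L^{2+m/4}$. The mixing coefficients of the sequence of frames are no larger than those of $(X_i)$, so Lemma~\ref{lem:mix}(i) applies again to the sum over $l$. The last term and its derivative have $L^2$ norm at most $CB/n=C/M$. Hence, uniformly in $u$ and $B\ge2$,
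\begin{equation}\label{eq:Gamma}
\big\|[\hat\Gamma-\Gamma](u)\big\|_2\le CM^{-1/2}\;.
\end{equation}

\paragraph{Step 2: the coefficients.}
Let $|u|\ge1$ and $t_k=\min(1,\rho^{|k|}|u|)$. Each term of $V_k$ contains a factor $\varphi(ru)$ with $\rho(1-\rho)\le|r|\le1$; for $k=1$, note that $V_1(u)=-\varphi(\rho u)\varphi(-\rho u)$. Lemma~\ref{lem:basic}(ii) therefore gives $|[V_k](u)|\le C|u|^{-\gamma}$.

We can also write $V_k+\1_{k=1}=\E[fh]-\E[f]\E[h]$, where $f=\rme^{\rmi ruX_0}-1$ and $h=\rme^{\rmi r'uX_0}$ with $|r|\le\rho^{|k|}$ and $|r'|\le1$. As functions of $u$, they satisfy
\[
|[f]|\le2t_k(1+|X_0|)\;,\qquad|[h]|\le1+|X_0|\;.
\]
Since $t_1\ge\rho$, we get $|[V_k](u)|\le Ct_k$ for all $k$, which completes the proof of \eqref{eq:ak}.

The same representation holds for $\hat V_k$ with empirical means. Apply Lemma~\ref{lem:mix}(i) in $L^2$ to the mean of $[fh]$, and in $L^4$ to the means of $[f]$ and $[h]$. By \eqref{eq:ak}, the projection defining $\mathbf v_k$ does not increase the error. We obtain $\|\mathbf v_k(u)-[V_k](u)\|_2\le Ct_kn^{-1/2}$.

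For $k\ge0$ we have $\Omega_k(u)=\varphi(u)/\varphi(\rho^ku)$ and $\Omega_{-k}(u)=\Omega_k(-\rho u)$. By Lemma~\ref{lem:basic}(ii), $|[\Omega_k](u)|\le C(\rho^{\gamma|k|}+|u|^{-\gamma})$ for all $k$. As $\sum_kt_k\le C(1+\log|u|)$, we conclude that
\begin{equation}\label{eq:Vsum}
\sum_{k\in\mathbb Z}|[\Omega_k](u)|\;\big\|\mathbf v_k(u)-[V_k](u)\big\|_2\le Cn^{-1/2}\;.
\end{equation}

\paragraph{Step 3: the iteration.}
Let $\mathcal E_t=\sup_u\|\bw^{(t)}(u)-[\omega](u)\|_2$. A product of at most $|k|$ pairs from the range of $\Pi$ has norm at most $1+C_1|k|$. Replacing the factors one at a time gives
\[
\big\|\mathbf\Omega_k(\bw^{(t)})(u)-[\Omega_k](u)\big\|_2\le|k|(1+C_1|k|)\,\mathcal E_t\;.
\]
For $|u|>u_0$, compare \eqref{eq:iter} with \eqref{eq:cov} and its derivative, using
\[
\mathbf\Omega_k(\bw^{(t)})\mathbf v_k-[\Omega_k][V_k]=\big(\mathbf\Omega_k(\bw^{(t)})-[\Omega_k]\big)\mathbf v_k+[\Omega_k]\big(\mathbf v_k-[V_k]\big)\;.
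\]
We have $|\mathbf v_k|\le2a_k$ and $c_k\le2$. By \eqref{eq:u0}, \eqref{eq:Gamma} and \eqref{eq:Vsum}, the $L^2$ error of $\bw^{(t+1)}(u)$ is at most $CM^{-1/2}+\mathcal E_t/2$.

For $|u|\le u_0$, the error is at most $C(|[\Delta](u)|+|[\Delta](\rho u)|)$. Indeed, when this sum is below a small constant, the bound holds because $|\varphi(\rho u)|\ge c$. Otherwise it holds because the error is bounded. The $L^2$ error is thus at most $Cn^{-1/2}$.

Altogether $\mathcal E_{t+1}\le CM^{-1/2}+\mathcal E_t/2$ and $\mathcal E_0\le C$. The final error is at most $CM^{-1/2}$.

\paragraph{Step 4: conclusion.}
Since $|\omega|\ge\rme^{-2\lambda}$, the argument used for the first inequality in \eqref{eq:lin} gives $\E|\hat D(u)-D(u)|^2\le Cu^2/M$ for $|u|\le U$. By \eqref{eq:inv2}, $\int_{|u|>U}|D|^2\le CU^{-2s}$. The change of variable $u\mapsto\rho^{-j}u$ multiplies $L^2(\R)$ norms by $\rho^{j/2}$. Hence
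\[
\E_\theta\|\hat\theta^{(2)}_U-\theta\|_2^2\le\frac1{2\pi}\Big(\sum_{j\ge1}\rho^{j/2}\Big)^2\,\E\int|\hat D-D|^2\le C\big(U^3/M+U^{-2s}\big)\;.
\]
This is the second rate in Theorem~\ref{thm:main} for $B\ge2$. For $B=1$ we group the observations into $\lfloor n/2\rfloor$ frames of length two, and use the zero estimator if $n=1$.\qed

\appendix
\section{Useful lemmas}

The lower bound in (ii) and the statement (iii) below are from \cite{IMRS}. We include short proofs.

\begin{lemma}\label{lem:basic}
There are $c_*,c,C>0$ such that for every $\theta\in\Theta$, with $\mu$ the law of $X_0$:
\begin{enumerate}[label=(\roman*)]
\item $\E|X_0|^{4+m}\le C$;
\item $c_*\le(1+|u|)^\gamma|\varphi(u)|\le C$ and $|\varphi'(u)/\varphi(u)|\le C/(1+|u|)$;
\item the chain $(X_i)$ satisfies $\beta_k\le C\rme^{-ck}$;
\item $z^2\mu(\rmd z)\le C\,\rmd z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply Minkowski's inequality to the compound Poisson sum $W_0$ and then to $X_0=\sum_{k\ge0}\rho^kW_{-k}$.

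(ii) By \eqref{eq:inv1}, $\log|\varphi(u)|=\gamma\int_0^{|u|}(\mathrm{Re}\,\varphi_Y(v)-1)\,\rmd v/v$. Both claims follow from $|\varphi_Y(v)-1|\le\min(2,C|v|)$ and $\int_1^\infty|\varphi_Y(v)|\,\rmd v/v\le L$.

(iii) Since $s>1/2$, we have $\|\theta(\cdot+h)-\theta\|_2\le C|h|^{1/2}$. For $0<|h|\le1$, use the Cauchy--Schwarz inequality on $|y|\le2|h|^{-1/3}$ and Markov's inequality outside. This gives $\|\theta(\cdot+h)-\theta\|_1\le C|h|^{1/3}$, a bound which is trivial for $|h|>1$. With probability $1-\rme^{-\lambda k/2}$ there is an arrival in $(k/2,k]$. Condition on everything except the mark of the last such arrival. The laws of $X_k$ given $X_0=x$ and $X_0=x'$ are then seen to be at total variation distance at most $\rme^{-\lambda k/2}+C(\rho^{k/2}|x-x'|)^{1/3}$. The integral of this distance against $\mu\otimes\mu$ bounds $\beta_k$.

(iv) Let $\bar F(y)=\PP(Y_0>y)$ for $y>0$ and $\bar F(y)=-\PP(Y_0\le y)$ for $y\le0$. Then $\varphi_Y(u)-1=\rmi u\int\rme^{\rmi uy}\bar F(y)\rmd y$, so \eqref{eq:inv1} reads $z\,\mu(\rmd z)=\gamma\,\E[\bar F(z-X_0)]\,\rmd z$. As $|\bar F(y)|\le\min(1,C/|y|)$, this expectation is at most $\PP(|X_0|>|z|/2)+C/|z|\le C/|z|$ in modulus.
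\end{proof}

The next two inequalities are taken from \cite[Theorem~4.1]{SY} and \cite[Theorem~2]{MPR}.

\begin{lemma}\label{lem:mix}
Let $(\xi_i)$ be centered real random variables with $\beta_k\le\varepsilon^{-1}\rme^{-\varepsilon k}$.
\begin{enumerate}[label=(\roman*)]
\item For $2\le r<r'$ there is $A=A(\varepsilon,r,r')$ such that
\[
\Big\|\sum_{i=1}^N\xi_i\Big\|_r\le A\sqrt N\,\max_{i\le N}\|\xi_i\|_{r'}\;.
\]
\item Suppose that $|\xi_i|\le R$, and let $\sigma^2=\sup_i\big(\E\xi_i^2+2\sum_{j>i}|\E\xi_i\xi_j|\big)$. There is $A=A(\varepsilon)$ such that, for $N\ge2$ and $x>0$,
\[
\PP\Big(\Big|\sum_{i=1}^N\xi_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{A(\sigma^2N+R^2+xR\log^2N)}\Big)\;.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:base}
Under \ref{SN2}, some density $\theta_0$ satisfies both constraints of $\Theta$ strictly and obeys $c\,\rme^{-|y|}\le\theta_0(y)\le C\rme^{-|y|}$ on $\R$. If \ref{SN2} holds for a density on $[0,\infty)$, there is also such a density on $[0,\infty)$, with the lower bound restricted to $y\ge\rho/2$.
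\end{lemma}
\begin{proof}
Multiply the density in \ref{SN2} by a smooth cutoff at a large scale and normalize. The Sobolev norm and the moment converge as the scale grows, so both constraints remain strict. The result has compact support and is bounded because $s>1/2$. Mix it with a small proportion of $1/(\pi\cosh y)$. In the second case, use instead a smooth density supported in $(0,\infty)$ and proportional to $\rme^{-y}$ for $y\ge\rho/2$.
\end{proof}

\end{document}
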